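# Exact separation constants and sharp adaptation for testing the density support

Claude

*Autonomous unpublished manuscript*

We test whether a uniform sample has a given support $G_0$, against boundary fragments whose edge lies in a Hölder ball of order $\gamma$. The edge of $G_0$ is assumed to lie strictly inside the ball and to be smoother than $\gamma$. Gayraud (2001) found the minimax rates for this problem and asked for the exact separation constants. For separation in the measure of the symmetric difference, in any $L_p$-distance with $1\le p<\infty$, or by the integral of a continuous positive function, we find the limit of the minimax error for every $\gamma>0$ and every dimension. For the Hausdorff distance we find the exact constant when $\gamma>1$. The constants are values of extremal problems. A single test, which does not use the smoothness, attains the Hausdorff constant and loses a factor $(2\log\log n)^{1/(2p)}$ in $L_p$. No test can reduce this factor, except on a Lebesgue null set of values of $\gamma$.

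*Keywords:* adaptive testing; boundary fragment; exact separation constant; minimax hypothesis testing

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and uniformly distributed on an unknown set $G\subset[0,1]^N$, $N\ge2$. Put $d=N-1$ and $D=[0,1]^d$. Fix $\gamma>0$, and let $k$ be the largest integer strictly below $\gamma$. For a $C^k$ function $f$ on a convex set $B$, let $\mathcal T_tf$ be its Taylor polynomial of order $k$ at $t$, and write

$$[f]_B=\sup_{s\ne t\in B}\frac{|f(s)-\mathcal T_tf(s)|}{|s-t|^\gamma},\qquad \|f\|_B=\sup_B|f|,\qquad [f]=[f]_{\mathbb R^d}.$$

Given $L>0$ and $0<b_1<1/2$, the class $\mathscr G$ of *boundary fragments* consists of the sets

$$G=\{(y,x_N):y\in D,\ 0\le x_N\le g(y)\},\qquad [g]_D\le L,\quad b_1<g<1-b_1 .$$

The function $g$ is the *edge* of $G$. Let $G_0\in\mathscr G$ be a known set with edge $g_0$. Our standing assumption is:

**(A)** $[g_0]_D<L$, and $g_0$ is Hölder smooth on $D$ of some order greater than $\gamma$.

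Some condition of this kind is needed even for the rates (Section 4.1). We test

$$H_0:G=G_0\qquad\text{against}\qquad G\in\Lambda(\psi)=\{G\in\mathscr G:\mathbf d(G,G_0)\ge\psi\},$$

where $\mathbf d$ is one of the following:

- the Hausdorff distance $d_\infty$;
- $d_S(G,G_0)=|\int_G\varphi-\int_{G_0}\varphi|$, with $\varphi$ known, continuous and strictly positive on $[0,1]^N$;
- $d_p(G,G_0)=\|g-g_0\|_{L_p(D)}$, $1\le p<\infty$, so that $d_1$ is the measure of the symmetric difference.

The two errors of a test $\Delta$ are

$$\alpha(\Delta)=P_{G_0}\{\Delta=1\},\qquad \beta(\Delta,\psi)=\sup_{G\in\Lambda(\psi)}P_G\{\Delta=0\}.$$

The minimax rate of testing is the order of the smallest $\psi$ at which $\alpha+\beta$ can be kept below a prescribed value in $(0,1)$. The *exact separation constant* specifies this $\psi$ up to a factor $1+o(1)$.

For $\gamma\ge1$, Gayraud (2001) obtained the rate $(\log n/n)^{\gamma/(\gamma+d)}$ for $d_\infty$, and the rate $n^{-(\gamma+d/2)/(\gamma+d)}$ for $d_S$ and $d_1$. In the last two cases her lower bounds cover only sufficiently small total errors. Her Section 4.1.3 leaves the exact constants open. The closest later work is Reiß and Wahl (2019). In the Poisson version of the model, with $d=1$ and known $\gamma\le1$, they obtained the $L_p$ rate $n^{-(\gamma+1/(2p))/(\gamma+1)}$, using unbiased estimators that extend those of Reiß and Selk (2017). For estimation, Korostelev, Simar and Tsybakov (1995) studied the exact Hausdorff risk for monotone boundaries. We know of no earlier exact constant or adaptive separation rate for the testing problems above.

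Much more is known in regular models, and we borrow several ideas from them. Deriving Gaussian error asymptotics from a convex extremal problem over priors is Ingster's method (Ingster 1993; Ingster and Suslina 2003); see Kipnis (2023) for multinomial data. The iterated logarithm in adaptive testing is due to Spokoiny (1996), and sharp versions appear in Ingster and Suslina (2003). Exact sup-norm constants are given by Lepski and Tsybakov (2000), and adaptive multiscale tests by Dümbgen and Spokoiny (2001). Scanning for large empty regions is related to the maximal spacings of Janson (1987).

The main difficulty here is that a Hölder ball has no product structure and the likelihood ratios are indicators. We use positively weighted counts of empty regions. The mean of such a count is a monotone and superadditive function of the missing set $G_0\setminus G$. This allows an arbitrary alternative to be cut into pieces to which a finite-dimensional duality applies.

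Section 2 defines the tests and Section 3 states the results. Section 4 discusses the assumptions and evaluates the constants in examples. The proofs are in Section 5.

## 2. Definition of the test statistics

Put $\ell=\log n$ and $\lambda=n/\operatorname{leb}(G_0)$, and let $n$ be large. A *resolution* is an integer $R$ such that $M=R^d$ satisfies $e^{\sqrt\ell}\le M\le ne^{-\sqrt\ell}$. The cube $D_R=[0,R]^d$ is divided into $M$ unit *cells* $Q$. For a factor $\varsigma>0$, transform the observations by

$$(y,x_N)\mapsto\big(Ry,\ \varsigma(g_0(y)-x_N)\big).$$

A region is *empty* if it contains no transformed observation. The set $G_0\setminus G$ becomes the region under the graph of $f_+$, where

$$f(t)=\varsigma\,(g_0-g)(t/R),\qquad t\in D_R. \tag{2.1}$$

### 2.1. A test for the Hausdorff distance

Take $\varsigma=\lambda/(M\log R)$, so that the transformed points have intensity $\log R$ under $H_0$. For an integer $m\ge1$, divide $D_R\times[0,m]$ into cubes of side $1/m$. A *pattern of type* $j\in\{0,\dots,d\}$ is a union of these cubes with two properties:

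- its volume is at least $j+1/m$;
- its base lies in $t+[-m,m]^d$, for some integer point $t$ of a $j$-dimensional face of $D_R$.

The test $\Delta^{\rm sc}_{R,m}$ rejects if some pattern is empty.

### 2.2. Tests for functionals and for the $d_p$-distances

Take $\varsigma=\lambda/M$, so that the intensity under $H_0$ is one. Let $\Pi$ be the set of transformed points in $W=D_R\times[0,\ell^3]$. A preliminary test $\Delta^0_R$ rejects if some $X_i$ lies outside $G_0$, or some box $Q\times[0,\ell^2]$ is empty, or $\operatorname{card}\Pi\le M\ell^3-\ell^3\sqrt M$.

A *bump* is a non-zero, non-negative, continuous function on $\mathbb R^d$ with compact support. A *mixture* is a finite sum $\mu=\sum_iw_i\delta_{F_i}$, with bumps $F_i$ and weights $w_i\ge0$. Define

$$K(F,F')=\int_{\mathbb R^d}\Big(\exp\Big\{\int F(s-t)\wedge F'(s)\,ds\Big\}-1\Big)dt .$$

Extend $K$ bilinearly to mixtures and put $\|\mu\|^2=K(\mu,\mu)$.

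A *design* $\boldsymbol\mu$ is a family of mixtures $\mu_y=\sum_{i\le m}w_i(y)\delta_{F_i}$, $y\in D$, with continuous weights that are not all zero. Put $\sigma(\boldsymbol\mu)^2=\int_D\|\mu_y\|^2dy$. The main statistic is

$$T=\int_{[\ell,R-\ell]^d}\xi(t)\,dt,\qquad \xi(t)=\sum_iw_i(t/R)\,\xi_{F_i}(t),$$

where

$$\xi_F(t)=e^{\int F}\,I\{\text{the region under }F(\cdot-t)\text{ is empty}\}-1 .$$

A small correction handles departures that are very shallow, very deep, or close to $\partial D_R$. Let $Y_Q$ be the height of the lowest point of $\Pi$ above $Q$, with $Y_Q=\ell^3$ if there is none. Let $Y$ be a standard exponential variable. Call an integer $H\ge 1$ *admissible* if $E[\exp(2Y^{1/8});Y\ge H]\le H^{-1/2}/2$; all large integers are admissible. Put $a_Q=\ell$ if $Q$ is within distance $3\ell$ of $\partial D_R$, and $a_Q=H^{1/4}$ otherwise. Set

$$\phi_Q(s)=a_QI\{s>1/H\}+\exp(s^{1/8})I\{s\ge H\},\qquad V=\sum_Q\{\phi_Q(Y_Q)-E\phi_Q(Y\wedge\ell^3)\}.$$

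The test with parameters $(R,\boldsymbol\mu,H,z)$ is

$$\max\big(\Delta^0_R,\ I\{U>z\}\big),\qquad U=\frac{T+V}{(\sigma(\boldsymbol\mu)+2H^{-1/4})\sqrt M}. \tag{2.2}$$

### 2.3. An adaptive test

For all integers $m$ and $A$, consider the designs with $m$ bumps supported in $[-A,A]^d$. Choose a countable subset that is dense for uniform convergence of the bumps and weights. Let $\mathscr M$ be the union of these subsets. List the pairs $(\boldsymbol\mu,H)$, with $\boldsymbol\mu\in\mathscr M$ and $H$ admissible, so that each pair occurs infinitely often. Let $\mathscr R_n$ be the set of resolutions of the form $\lceil\exp(j/\log\ell)\rceil$, $j\in\mathbb N$.

Let $\Delta_{n,m}$ reject if, for some $R\in\mathscr R_n$, either $\Delta^{\rm sc}_{R,m}$ rejects, or (2.2) rejects with the $m$th pair and $z=(1+1/m)\sqrt{2\log\ell}$. Define

$$\Delta_n^*=\max_{m\le m_n}\Delta_{n,m},\qquad m_n=\max\Big\{m\le n:\sum_{i\le m}\alpha(\Delta_{n,i})\le1/m\Big\}.$$

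This test depends on $G_0$ and $n$, but not on $\gamma$, $L$ or $\mathbf d$.

## 3. Main results

If $\gamma$ is an integer, let $L\tau_y$ be the homogeneous term of degree $\gamma$ in the Taylor expansion of $t\mapsto g_0(y+t)$. Otherwise put $\tau_y=0$. The polynomial $\tau_y$ records how much of the Hölder constraint $g_0$ already uses near $y$.

For $y\in D$, let $j(y)$ be the number of coordinates of $y$ that lie in $(0,1)$. Let $\mathcal C_y$ be the cone generated by $D-y$. When $\gamma>1$, let $a(y)$ be the Euclidean projection of $\nabla g_0(y)$ on $\mathcal C_y$, and define

$$v(y)=\inf\Big\{\int_{\mathcal C_y}F:\ F\ge0\text{ compactly supported on }\mathcal C_y,\ F(0)=1,\ [\tau_y-F]_{\mathcal C_y}\le1\Big\},$$

$$c_\infty=\sup_{y\in D}\frac{(j(y)/v(y))^{\gamma/(\gamma+d)}}{\sqrt{1+|a(y)|^2}},\qquad \psi_n^\infty=c_\infty L^{d/(\gamma+d)}\Big(\frac{\log n}{(\gamma+d)\lambda}\Big)^{\gamma/(\gamma+d)} .$$

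**Theorem 3.1.** *Let $\gamma>1$, assume (A), and let $\mathbf d=d_\infty$. Then $0<c_\infty<\infty$, and*

$$\lim_{n\to\infty}\inf_\Delta[\alpha(\Delta)+\beta(\Delta,b\psi_n^\infty)]=1\qquad\text{for }0<b<1, \tag{3.1}$$

$$\lim_{n\to\infty}[\alpha(\Delta_n^*)+\beta(\Delta_n^*,b\psi_n^\infty)]=0\qquad\text{for }b>1. \tag{3.2}$$

For $\mathbf d=d_p$, put $\omega\equiv1$. For $\mathbf d=d_S$, put $p=1$ and $\omega(y)=\varphi(y,g_0(y))$. Let $\mathscr F_y$ be the set of bumps $F$ with $[\tau_y-F]\le1$. For a mixture write $J(\mu)=\sum_iw_i\int F_i^p$. Define

$$\kappa(y)=\inf\Big\{\frac{\|\mu\|}{J(\mu)}:\mu\ne0\text{ a mixture on }\mathscr F_y\Big\},\qquad \sigma^2=\int_D\frac{\omega(y)^2}{\kappa(y)^2}\,dy,$$

$$\psi_n=\sigma^{1/p}\,\lambda^{-1}(L\lambda)^{\frac d{\gamma+d}\left(1-\frac1{2p}\right)} .$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Let $\gamma>0$, assume (A), and let $\mathbf d$ be $d_S$ or $d_p$, $1\le p<\infty$. Then $0<\sigma<\infty$, and for all $b>0$ and $\alpha_0\in(0,1)$,*

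$$\lim_{n\to\infty}\inf_\Delta[\alpha(\Delta)+\beta(\Delta,b\psi_n)]=2\Phi(-b^p/2), \tag{3.3}$$

$$\lim_{n\to\infty}\ \inf_{\Delta:\,\alpha(\Delta)\le\alpha_0}\beta(\Delta,b\psi_n)=\Phi\big(\Phi^{-1}(1-\alpha_0)-b^p\big). \tag{3.4}$$

*Tests of the form (2.2) come arbitrarily close to these limits.*

**Remark 3.1.** For every total error $\beta_0\in(0,1)$, the exact separation is therefore $\{2\Phi^{-1}(1-\beta_0/2)\}^{1/p}\psi_n$. Its order is $n^{-(\gamma+d/(2p))/(\gamma+d)}$. If $\gamma$ is not an integer, or if $g_0$ is a polynomial of degree less than $\gamma$, then $\kappa$ depends only on $(\gamma,d,p)$.

**Theorem 3.3.** *Let $\mathbf d$ be $d_S$ or $d_p$, $1\le p<\infty$, and put $\psi_n^{\rm ad}=(2\log\log n)^{1/(2p)}\psi_n$.*

*(i) Fix $L$ and any sequence of tests $\Delta_n$. For Lebesgue-almost every $\gamma$ for which (A) holds,*

$$\limsup_{n\to\infty}[\alpha(\Delta_n)+\beta(\Delta_n,b\psi_n^{\rm ad})]\ge1\qquad\text{for all }0<b<1. \tag{3.5}$$

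*(ii) For every $(\gamma,L)$ for which (A) holds,*

$$\lim_{n\to\infty}[\alpha(\Delta_n^*)+\beta(\Delta_n^*,b\psi_n^{\rm ad})]=0\qquad\text{for all }b>1. \tag{3.6}$$

**Remark 3.2.** If $g_0$ is constant, (A) holds for all $(\gamma,L)$. An exceptional set in (i) is unavoidable, because by Theorem 3.2 a test can be tuned to any one value of $\gamma$.

## 4. Additional remarks and examples

### 4.1. Remarks

#### 4.1.1. The role of assumption (A)

The strict inequality in (A) cannot be dropped. Take $d=\gamma=1$ and let $g_0$ be affine with slope $L$. Then $h=g_0-g$ is non-decreasing. Suppose that $d_1(G,G_0)\ge\ell^3/n$.

If $\int h_-\ge\ell/n$, some observation falls outside $G_0$ with probability tending to one. Otherwise put $m=\sup_y(1-y)h_+(y)$. Since $\int h_+\le m(1+\log(1/m))$, we have $m\ge2c\ell^2/n$ for a constant $c>0$. Up to a null set, $G_0\setminus G$ then contains one of the $O(\ell)$ subsets of $G_0$ of the form

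$$\{y\ge1-2^{-i},\ 0\le g_0(y)-x_N\le c2^i\ell^2/n\}.$$

Under $H_0$, each of these is empty with probability at most $e^{-c\ell^2}$. Consistent testing is thus possible at separation $\ell^3/n$, far below $n^{-3/4}$.

#### 4.1.2. Scope of the results

Theorem 3.1 does not cover $\gamma\le1$. The convergence in (3.2) and (3.6) is asserted for each fixed $(\gamma,L)$. The tests establish asymptotic optimality, and we make no claim about their performance at moderate sample sizes.

### 4.2. Examples

#### 4.2.1. The Hausdorff constant

Let $g_0$ be constant, so that $v(y)=v_{j(y)}$ depends only on $j(y)$. Restricting a function to the half of its domain with the smaller integral gives $v_{j-1}\le v_j/2$. Hence $j/v_j$ is largest at $j=1$. In every dimension, $c_\infty$ is therefore determined by the one-dimensional faces of $D$.

Now let $d=1$ and $\gamma=2$, and let $g_0$ be affine with slope $a$. By symmetrization we may take $F$ even, and then $F(t)\ge1-t^2$. Non-negativity gives $F'^2\le4F$, so $F(t)\ge(\sqrt2-|t|)_+^2$ for $|t|\ge1/\sqrt2$. These two bounds join to form a feasible function with integral $\sqrt2$. Thus $c_\infty=2^{-1/3}(1+a^2)^{-1/2}$.

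#### 4.2.2. Lipschitz edges in the plane

Let $d=\gamma=1$ and $\mathbf d=d_1$. Write $\kappa_0$ for the value of $\kappa$ when $\tau_y=0$, and put $a=g_0'(y)/L$. The shear $(t,s)\mapsto(t+as/(1-a^2),s)$ preserves $K$ and $J$. It maps $\mathscr F_y$ onto the bumps with Lipschitz constant $1-a^2$. An area-preserving rescaling then gives $\kappa(y)=\kappa_0(1-a^2)^{-1/4}$, so that

$$\psi_n=\kappa_0^{-1}L^{1/4}\lambda^{-3/4}\Big(\int_0^1\sqrt{1-(g_0'(y)/L)^2}\,dy\Big)^{1/2}.$$

To bound $\kappa_0$, let $\mu$ be a measure on the tents $F_r=(r-|\cdot|)_+$. Put $E(s)=e^{s^2}-1$ and $m(s)=\int(r-s)_+\mu(dr)$. For $s\le r$,

$$K(F_r,F_s)=2(r-s)E(s)+4\int_0^sE .$$

Thus $\Theta(s)=K(\mu,F_s)$ satisfies $\Theta(0)=\Theta'(0)=0$ and $\Theta''=2E''m$. Moreover $J(\mu)=2\int m$ and $\|\mu\|^2=2\int E''m^2$.

Suppose that $\Theta'(s)\ge2c_0s$ for all $s$. Build a finite maximum of tents from left to right. A new tent of height $s$ meets the previous ones in a tent of some height $s'\le s$. By convexity of the exponential, it increases $K(\mu,\cdot)$ by at least $\Theta(s)-\Theta(s')\ge c_0(s^2-s'^2)$. Approximation gives $K(\mu,F)\ge c_0\int F$ for every 1-Lipschitz bump $F$. Discretizing $\mu$ and using the Cauchy–Schwarz inequality for $K$ (Lemma 5.3), we obtain

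$$c_0/\|\mu\|\le\kappa_0\le\|\mu\|/J(\mu).$$

Take the convex function $m$ that equals $1/E''$ on $[2/3,\infty)$ and is affine with slope $-0.56$ on $[0,2/3]$. Numerical evaluation gives $J(\mu)\approx0.5804$ and $\|\mu\|^2\approx0.5801$, and allows $c_0=0.991$. Hence $1.30<\kappa_0<1.32$. These numerical values are not used in the proofs.

For constant $g_0$ this gives $\psi_n^2<0.6\,L^{1/2}\lambda^{-3/2}$. In comparison, formula (2.6) of Reiß and Wahl (2019) shows that the best unbiased estimator of the area has null variance asymptotic to $(\sqrt\pi/2)L^{1/2}\lambda^{-3/2}$, where $\sqrt\pi/2\approx0.886$.

## 5. Proofs

Constants $C,c>0$ depend only on the fixed data of the problem. Constants $C',c'>0$ may also depend on auxiliary parameters such as $\varepsilon$, $H$ and the design, but never on $n$ or $G$. All cubes are parallel to the axes.

### 5.1. Preliminary lemmas

Put $\rho=[g_0]_D/L<1$. The Taylor remainder of $\tau_y$ at $(s,t)$ is $\tau_y(s-t)$. Hence translating $\tau_y$ changes none of the seminorms below, $[\tau_y]\le\rho$, and $y\mapsto\tau_y$ is continuous for $[\cdot]$.

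For small $\varepsilon>0$ put $\vartheta=1-4\varepsilon/(1-\rho)\ge1/2$. By convexity of the seminorm, on any convex domain,

$$[\tau_y-F]\le1+3\varepsilon\quad\Longrightarrow\quad[\tau_y-\vartheta F]\le1-\varepsilon. \tag{5.1}$$

**Lemma 5.1.** *(i) Let $B$ be a cube of side $A$ and let $[f]_B\le2$. The derivatives of $f$ of order $i\le k$ are bounded on $B$ by $CA^{-i}(\|f\|_B+A^\gamma)$, and*

$$|f(s)-f(t)|\le C(\|f\|_B+A^\gamma)(|s-t|/A)^{\gamma\wedge1},\qquad s,t\in B .$$

*(ii) There is an integer $r\ge2$ with the following property. If $A=r$ and $\|f\|_B\ge r^\gamma$ in (i), then $B$ contains a cube of side 2 on which $f$ has constant sign and $|f|\ge\|f\|_B/2$.*

*(iii) Let $\chi\in C_c^\infty((-1,1)^d)$, $0\le\chi\le1$, and put $\chi_A=\chi(\cdot/A)$ for $A\ge1$. Let $\mathcal C$ be one of the cones $\mathcal C_{y'}$, possibly $\mathbb R^d$, and let $B=\mathcal C\cap[-A,A]^d$. If $[f]_B\le2$ and $\|f\|_B\le H$ with $H\ge1$, then*

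$$[\tau_y-\chi_Af]_{\mathcal C}\le\max\{1,[\tau_y-f]_B\}+C_\chi HA^{k-\gamma}.$$

*Proof.* For $t\in B$ we have $\|\mathcal T_tf\|_B\le\|f\|_B+CA^\gamma$. Equivalence of norms on the polynomials of degree at most $k$ gives the derivative bounds, and the second bound in (i) follows. For (ii), apply that bound near a maximum of $|f|$, with $r$ so large that $2C(2\sqrt d/r)^{\gamma\wedge1}\le1/2$.

For (iii), write $\mathcal R_f=f(s)-\mathcal T_tf(s)$. By (i) on unit cubes, the derivatives of $f$ up to order $k$ are at most $CH$ on $B$. For $s,t\in B$ and $P=\mathcal T_tf$,

$$\mathcal R_{\tau_y-\chi_Af}=\chi_A(s)\mathcal R_{\tau_y-f}+(1-\chi_A(s))\mathcal R_{\tau_y}-\mathcal R_{\chi_AP}.$$

The derivatives of $P$ of order $i\le k$ are at most $CHA^{k-i}$ on $B$. So those of $\chi_AP$ of order $k+1$ are at most $C_\chi H/A$, and

$$|\mathcal R_{\chi_AP}|\le C_\chi HA^{-1}|s-t|^{k+1}\le C_\chi HA^{k-\gamma}|s-t|^\gamma .$$

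If one of $s,t$ lies outside $B$, then $\mathcal R_{\chi_Af}=0$ unless the other lies in the support of $\chi_A$. In that case $|s-t|\ge c_\chi A$, and $|\mathcal R_{\chi_Af}|\le C_\chi H(1+|s-t|)^k$ obeys the same final bound. ∎

**Lemma 5.2.** *Let $R\to\infty$ and $\varsigma\sim R^\gamma/L$ in (2.1).*

*(i) For large $n$, every $G\in\mathscr G$ has $[f]_{D_R}\le2$. Moreover $[\tau_{t/R}-f]_B\le1+o(1)$, uniformly over $G$, over boxes $B\subset D_R$ of bounded diameter, and over $t\in B$.*

*(ii) Let $f=\sum_iF_i(\cdot-t_i)$, where the points $t_i\in D_R$ have mutual distances at least $\ell$. Suppose that the $F_i$ come from a fixed finite set of compactly supported functions on a cone $\mathcal C$, that $D_R\subset t_i+\mathcal C$, and that $[\tau_{t_i/R}-F_i]_{\mathcal C}\le1-\varepsilon$ for a fixed $\varepsilon>0$. For large $n$, every such $f$ corresponds to a set in $\mathscr G$.*

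*Proof.* Put $\tilde g=\varsigma g(\cdot/R)$, so that $[\tilde g]_{D_R}=(1+o(1))[g]_D/L$. By (A) and Taylor's formula, $[\tilde g_0-\tau_{t/R}]_B\to0$ uniformly. Since $f=\tilde g_0-\tilde g$, (i) follows.

In (ii), $|\mathcal R_f|\le C'(1+|s-t|)^k$. This is at most $\frac12(1-\rho)|s-t|^\gamma$ when $|s-t|$ exceeds some constant. At smaller distances at most one summand is involved, so the Hölder quotient of $\tilde g_0-f$ is at most $\max(\rho,1-\varepsilon)+o(1)$. Hence $[\tilde g_0-f]_{D_R}\le1-c'$, and $[g]_D\le L$ for large $n$. The bounds $b_1<g<1-b_1$ hold because $g\to g_0$ uniformly. ∎

Lemma 5.2 applies in Section 2.1 when $R\sim R_n'$, and in Section 2.2 when $R\sim R_n$, where

$$R_n'=\{(\gamma+d)L\lambda/\ell\}^{1/(\gamma+d)},\qquad R_n=(L\lambda)^{1/(\gamma+d)}.$$

The grids $\mathscr R_n$ contain sequences of both kinds.

**Lemma 5.3.** *The kernel $K$ is positive semidefinite. The function $\kappa$ is finite, positive and continuous on $D$.*

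*Proof.* For a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$,

$$\operatorname{cov}(\xi_F(t),\xi_{F'}(t'))=\exp\Big\{\int F(\cdot-t)\wedge F'(\cdot-t')\Big\}-1. \tag{5.2}$$

Thus $K(F,F')$ is the limit, as $A\to\infty$, of $A^{-d}\operatorname{cov}(\int_{[0,A]^d}\xi_F,\int_{[0,A]^d}\xi_{F'})$. This proves the first claim.

A fixed smooth bump $F^*$ with $[F^*]\le1-\rho$ belongs to every $\mathscr F_y$, so $\kappa$ is bounded. If $[\tau_y-\tau_{y'}]\le3\varepsilon$, then $\vartheta\mathscr F_y\subset\mathscr F_{y'}$ by (5.1). Since $K$ is monotone, $\kappa(y')\le\vartheta^{-p}\kappa(y)$. This gives continuity.

For positivity, let $E_s(F)=\{t:F\ge s\text{ on }t+[0,1]^d\}$. If $E_s(F)+t$ meets $E_s(F')$, the exponent in $K$ is at least $s$. It is also at least $s$ times the measure of the intersection. The inequality $e^x-1\ge xe^{x/2}$ therefore gives

$$K(F,F')\ge se^{s/2}\operatorname{leb}E_s(F)\operatorname{leb}E_s(F').$$

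Also $K(F,F')\ge s^{-1}\int(F\wedge s)\int(F'\wedge s)$, because $x\wedge x'\ge(x\wedge s)(x'\wedge s)/s$. Hence

$$\sum_iw_i\operatorname{leb}E_s(F_i)\le s^{-1/2}e^{-s/4}\|\mu\|,\qquad\sum_iw_i\int F_i\wedge s\le s^{1/2}\|\mu\|.$$

For $F\in\mathscr F_y$ and $s\ge r^\gamma$, Lemma 5.1(ii) on a grid of side $r$ gives $\operatorname{leb}\{F>2s\}\le r^d\operatorname{leb}E_s(F)$. With $s_0=2r^\gamma$, insert these bounds in

$$\int F^p\le s_0^{p-1}\int F\wedge s_0+\int_{s_0}^\infty ps^{p-1}\operatorname{leb}\{F>s\}\,ds .$$

This yields $J(\mu)\le C\|\mu\|$. ∎

The next two lemmas use the scaling of Section 2.2. Call $G$ *regular* if

$$\int f_-\le\ell,\qquad\|f\|_{D_R}\le\ell^3,\qquad\int f_+\le4\ell^3\sqrt M .$$

Let $\mathsf P_f$ be the law of a Poisson process of unit intensity on the part of $W$ above the graph of $f_+$. Write $\mathsf E_f$ for its expectation.

**Lemma 5.4.** *(i) For large $n$, $\alpha(\Delta_R^0)\le2\ell^{-3}$ at every resolution. If $R\sim R_n$, then $P_G\{\Delta_R^0=0\}\to0$ uniformly over non-regular $G\in\mathscr G$.*

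*(ii) At every resolution, and for any edge with $\int|f|\le5\ell^3\sqrt M$, the law of $\Pi$ under $P_G$ is within $C\ell^5e^{-\sqrt\ell}$ of $\mathsf P_f$ in total variation.*

*Proof.* (i) A union bound and Chebyshev's inequality give $\alpha(\Delta_R^0)\le Me^{-\ell^2}+\ell^{-3}$. For a non-regular $G$, consider the first of the three conditions that fails.

If $\int f_->\ell$, all observations lie in $G_0$ with probability at most $e^{-c\ell}$. If $\|f\|_{D_R}>\ell^3$, Lemma 5.1(ii) gives a cell on which $|f|\ge\ell^3/2$. The sign there is positive because $\int f_-\le\ell$, so the box above this cell is empty. In the third case, $\operatorname{card}\Pi$ is binomial with mean

$$\frac{M\ell^3-\int f_+}{1-n^{-1}\int f}\le M\ell^3-\frac12\int f_+\le M\ell^3-2\ell^3\sqrt M,$$

where we used $M\ell^3\le n/2$. Chebyshev's inequality applies again.

(ii) Given their number, the points are independent and uniform on the same region in both models. Let $m\le M\ell^3$ be its volume. The two numbers have laws $\operatorname{Bin}(n,q)$ and $\operatorname{Poi}(m)$, where $nq=m/(1-n^{-1}\int f)$. The distance from $\operatorname{Bin}(n,q)$ to $\operatorname{Poi}(nq)$ is at most $q$ (Barbour and Hall 1984). By the Hellinger bound, the distance from $\operatorname{Poi}(nq)$ to $\operatorname{Poi}(m)$ is at most $|\sqrt{nq}-\sqrt m|$. The sum is at most $C\ell^5M/n$. ∎

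Tile $\mathbb R^d$ by cubes of side $\ell^2$, and call those contained in $D_R$ *tiles*. For a tile $B$, let $B^\circ$ be the concentric cube of side $\ell^2-2\ell$, and put $T_B=\int_{B^\circ}\xi$.

**Lemma 5.5.** *Fix a design and an admissible $H$. The following hold under $\mathsf P_0$ as $n\to\infty$, uniformly over resolutions.*

*(i) The $T_B$ are independent, centred and bounded by $C'\ell^{2d}$, and $\sum_B\operatorname{var}T_B\sim M\sigma(\boldsymbol\mu)^2$.*

*(ii) $T/(\sigma(\boldsymbol\mu)\sqrt M)$ converges in law to $N(0,1)$, and $\operatorname{var}V\le4H^{-1/2}M$.*

*(iii) $\mathsf P_0\{U>z\}\le C'\exp\{-(1-o(1))z^2/2\}$ for $1\le z\le\ell$.*

*Proof.* The field $\xi$ is bounded and centred, and has a bounded range of dependence. Part (i) follows from (5.2) and the uniform continuity of the weights.

The remainder $T'=T-\sum T_B$ is the integral of $\xi$ over a set that meets $O(M/\ell)$ cells. Divide these cells into a bounded number of classes, with independent contributions within each class. Hoeffding's inequality gives

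$$\mathsf P_0\{|T'|>z\ell^{-1/4}\sqrt M\}\le C'\exp(-c'z^2\sqrt\ell).$$

The limit law now follows from Lindeberg's theorem.

The summands of $V$ are independent and bounded by $\ell+\exp(\ell^{3/8})=M^{o(1)}$. Those with $a_Q=H^{1/4}$ have variance at most $3H^{-1/2}$. The others have total variance $O(\ell^3R^{d-1})=o(M)$. This proves (ii). For (iii), apply Bernstein's inequality to $\sum T_B$ and to $V$, and use the bound on $T'$. ∎

**Lemma 5.6.** *We have $m_n\to\infty$ and $\alpha(\Delta_n^*)\to0$.*

*Proof.* Fix $m$. There are at most $C'R^j$ patterns of type $j$. Under $H_0$, each is empty with probability at most $R^{-j-1/m}$. Since $\operatorname{card}\mathscr R_n\le\ell\log\ell$, Lemmas 5.4 and 5.5 give

$$\alpha(\Delta_{n,m})\le C'\ell\log\ell\,\Big\{e^{-\sqrt\ell/(dm)}+\ell^{-3}+\ell^5e^{-\sqrt\ell}+\ell^{-(1+1/m)^2+o(1)}\Big\}\to0 .$$

Hence $m_n\to\infty$, and $\alpha(\Delta^*_n)\le1/m_n\to0$. ∎

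### 5.2. Proof of Theorem 3.1

Lemma 5.1(i) bounds $v$ away from zero. A sufficiently wide smooth bump shows that $v$ is finite. Thus $0<c_\infty<\infty$. The scaling $F\mapsto sF(s^{-1/\gamma}\,\cdot)$ preserves $[\tau_y-F]_{\mathcal C_y}$. So every compactly supported $F\ge0$ with $[\tau_y-F]_{\mathcal C_y}\le1$ satisfies

$$\int_{\mathcal C_y}F\ge v(y)F(0)^{1+d/\gamma}, \tag{5.3}$$

and this bound is sharp for each value of $F(0)$.

Use the scaling of Section 2.1, with $R\in\mathscr R_n$ and $R\sim R_n'$. Then $\varsigma\psi_n^\infty\to c_\infty$.

We need two geometric facts. First, if a vector $e$ has projection $a$ on a closed convex cone $\mathcal C$, then $e\cdot z\le|a||z|$ on $\mathcal C$ and $e\cdot a=|a|^2$. Consequently, for $h\ge0$,

$$\min_{z\in\mathcal C}\{|z|^2+(h-e\cdot z)_+^2\}=\frac{h^2}{1+|a|^2}, \tag{5.4}$$

with the minimum at $z=ha/(1+|a|^2)$.

Second, suppose that $f$ is uniformly bounded and $[f]_{D_R}\le2$. Lemma 5.1(i) gives $|\nabla g-\nabla g_0|=O(R^{1-\gamma})\to0$. With $h=(g_0-g)(y)\ge0$, the squared distance from $(y,g_0(y))$ to $G$ is therefore

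$$\min_{z\in D-y,\ |z|\le h}\{|z|^2+(h-\nabla g_0(y)\cdot z)_+^2\}+o(h^2), \tag{5.5}$$

uniformly in $y$.

#### 5.2.1. Proof of (3.1)

We use the second moment argument of Gayraud (2001), with an extremal bump placed on an extremal face. By (5.1) and the sharpness of (5.3), there are $\varepsilon>0$, a point $y$ with $j=j(y)\ge1$, and a compactly supported $F\ge0$ such that

$$[\tau_y-F]_{\mathcal C_y}<1-\varepsilon,\qquad\int_{\mathcal C_y}F<j,\qquad F(0)>bc_\infty\sqrt{1+|a(y)|^2}.$$

These inequalities persist, with a uniform margin, on a neighbourhood of $y$ in its face. Choose $m\ge c'(R/\ell)^j$ points $y_i$ in this neighbourhood, at mutual distances at least $\ell/R$. Let $G_i$ correspond to $f=F(\cdot-Ry_i)$. By Lemma 5.2(ii), (5.4) and (5.5), $G_i\in\Lambda(b\psi_n^\infty)$ for large $n$.

The sets $G_0\setminus G_i$ are disjoint. They have a common null probability $q$, with $nq=\log R\int F$. The likelihood ratios $Z_i$ therefore satisfy

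$$E_{G_0}Z_i^2=(1-q)^{-n},\qquad E_{G_0}Z_iZ_{i'}=\frac{(1-2q)^n}{(1-q)^{2n}}\le1\quad(i\ne i').$$

Their average $\bar Z$ has mean one and variance at most $R^{\int F-j+o(1)}\to0$. The total error of any test is at least $E_{G_0}(1\wedge\bar Z)\to1$. ∎

#### 5.2.2. Proof of (3.2)

Take any sequence $G_n\in\Lambda(b\psi_n^\infty)$. By Lemma 5.6, it suffices to show that every subsequence has a further subsequence along which some fixed $\Delta_{n,m}$ has power tending to one.

If $\int f_-\ge\ell^{-1/2}$ along a subsequence, then $n\operatorname{leb}(G_n\setminus G_0)\to\infty$, and $\Delta_R^0$ has power tending to one. So assume $\int f_-\to0$. If $\|f\|_{D_R}\to\infty$ along a subsequence, Lemma 5.1(ii) gives a cell on which $f\ge d+1$. This yields an empty pattern of type $d$ for $m=d+1$.

We may therefore assume that $f$ is uniformly bounded, and hence equicontinuous. Then $\zeta_n=\|f_-\|_{D_R}\to0$, so every point of $G_n$ is within $o(\psi_n^\infty)$ of $G_0$. It follows that some point $(y_n,g_0(y_n))$ is at distance at least $b\psi_n^\infty$ from $G_n$.

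Put $t_n=Ry_n$. Pass to a subsequence along which $y_n\to y^*$ and each of the numbers $t_{n,i}$ and $R-t_{n,i}$ either stays bounded or tends to infinity. The bounded ones determine a face of $D$ that contains $y^*$. Let $j$ be its dimension and $\mathcal C$ the cone at its relative interior points. For fixed $A$, the box $B_n=t_n+(\mathcal C\cap[-A,A]^d)$ eventually lies in $D_R$.

Choose $\varepsilon$ with $\vartheta(1-\varepsilon)b>1$. The minimizer in (5.4) has length $O(R^{-\gamma})=o(1/R)$, so it is allowed in (5.5). Hence, for a relative interior point $y$ of the face close enough to $y^*$,

$$[\tau_y-\tau_{y^*}]\le\varepsilon,\qquad\liminf f(t_n)\ge(1-\varepsilon)bc_\infty\sqrt{1+|a(y)|^2}.$$

Take $\chi$ with $\chi(0)=1$, and take $A$ large. By Lemmas 5.2(i) and 5.1(iii) and by (5.1), inequality (5.3) applies to $\vartheta\chi_A\{f(t_n+\cdot)+\zeta_n\}$. Thus

$$\liminf\int_{B_n}f_+\ge v(y)\Big\{\vartheta(1-\varepsilon)bc_\infty\sqrt{1+|a(y)|^2}\Big\}^{1+d/\gamma}>j .$$

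By equicontinuity, for some fixed large $m$ the cubes of side $1/m$ lying above $B_n$ and under the graph of $f_+$ form a pattern of type $j$. This pattern is almost surely empty. ∎

### 5.3. Proof of Theorem 3.2

Lemma 5.3 gives $0<\sigma<\infty$. Use the scaling of Section 2.2 with $R\sim R_n$, and put

$$\mathcal I(f)=\int_{D_R}\omega(t/R)|f(t)|^p\,dt .$$

A change of variables gives, uniformly over regular $G$,

$$\Big(\frac{\mathbf d(G,G_0)}{\psi_n}\Big)^p=(1+o(1))\frac{\mathcal I(f)}{\sigma\sqrt M}+o(1). \tag{5.6}$$

For $d_S$, this uses the continuity and positivity of $\varphi$, together with $\|g-g_0\|_D\to0$ and $\int f_-\le\ell$.

#### 5.3.1. Lower bounds in (3.3) and (3.4)

Sparse priors with one bump shape on a grid were used by Gayraud (2001) and by Reiß and Wahl (2019). For the exact constant we also randomize the shape and the position.

For each $y$, take a mixture on $\mathscr F_y$ with $\|\mu\|/J(\mu)\le(1+\varepsilon)\kappa(y)$. Multiply its bumps by $\vartheta$, and normalize its weights so that $J(\mu)=1$. For $y'$ near $y$, its bumps satisfy $[\tau_{y'}-F]\le1-\varepsilon/2$, and $\|\mu\|\le(1+C\varepsilon)\kappa(y')$. Combine finitely many of these mixtures by a continuous partition of unity, and multiply by $\omega/\kappa^2$. By the triangle inequality for $\|\cdot\|$, the resulting design satisfies

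$$\sigma(\boldsymbol\mu)\le(1+C\varepsilon)\sigma,\qquad\int_D\omega(y)J(\mu_y)\,dy=\sigma^2 .$$

Let $u$ be bounded away from zero, with $u\le\sqrt{2\log\ell}$, and put $\theta=u/(\sigma(\boldsymbol\mu)\sqrt M)$. Define a prior $\pi$ by placing at most one bump in each tile $B$, independently over tiles. The bump $F_i(\cdot-t)$, $t\in B^\circ$, is chosen with probability $\theta w_i(t/R)\,dt$. These probabilities sum to $o(1)$ in each tile. Let $f$ be the sum of the chosen bumps.

By Lemma 5.2(ii), $\pi$ is supported on $\mathscr G$. By Markov's inequality, $G$ is regular with probability tending to one. The variable $\mathcal I(f)$ has mean $(1+o(1))\theta M\sigma^2$ and variance $O(\theta M)$. Hence (5.6) gives

$$\pi\{\mathbf d(G,G_0)^p\ge(1-C\varepsilon)u\psi_n^p\}\to1. \tag{5.7}$$

The likelihood ratio of $\int\mathsf P_f\,d\pi$ with respect to $\mathsf P_0$ is exactly

$$Z=\prod_B(1+\theta T_B). \tag{5.8}$$

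For sets with $0\le f\le\ell^3$, the configuration $\Pi$ is sufficient. Indeed, given $\Pi$, the other observations are uniform on a region that does not depend on $G$. So any test can be replaced by a randomized test based on $\Pi$, and by Lemma 5.4(ii) its errors can be computed in the Poisson model up to $o(1)$.

Now fix $u=b^p/(1-C\varepsilon)$. Lemma 5.5(i) gives $\max_B|\theta T_B|\to0$. Under $\mathsf P_0$ it also gives $\theta\sum T_B\to N(0,u^2)$ in law and $\theta^2\sum T_B^2\to u^2$ in probability. Thus $\log Z\to N(-u^2/2,u^2)$ in law. For real $z$ and $x=e^{uz-u^2/2}$, every test therefore satisfies

$$x\,\alpha(\Delta)+\beta(\Delta,b\psi_n)\ge\mathsf E_0(x\wedge Z)-o(1)=x\Phi(-z)+\Phi(z-u)-o(1).$$

Take $z=u/2$ for (3.3) and $z=\Phi^{-1}(1-\alpha_0)$ for (3.4). Then let $\varepsilon\to0$. ∎

#### 5.3.2. Upper bounds in (3.3) and (3.4)

The central step is a lower bound on the mean of the statistic that holds for all regular alternatives at once.

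**Proposition 5.7.** *For every small $\varepsilon>0$ and every sufficiently large $H$, there is a design $\boldsymbol\mu\in\mathscr M$ with $c\le\sigma(\boldsymbol\mu)\le(1+2\varepsilon)\sigma$ such that, for large $n$ and all regular $G\in\mathscr G$,*

$$\mathsf E_f(T+V)\ge(1-C\varepsilon)\mathcal I(f)-C'\ell^{3p+1}.$$

*Proof.* Choose $\chi$ as in Lemma 5.1(iii), equal to one on $[-1+\varepsilon,1-\varepsilon]^d$. Put $A=\lceil H^{2/(\gamma-k)}\rceil$. Choose a finite continuous partition of unity $(e_\nu)$ on $D$, and points $y_\nu$, such that

$$[\tau_y-\tau_{y_\nu}]\le\varepsilon\quad\text{and}\quad\kappa(y)\le(1+\varepsilon)\kappa(y_\nu)\qquad\text{whenever }e_\nu(y)>0 .$$

*Step 1: the design.* Let $\mathscr K_\nu$ be the set of $F\in\mathscr F_{y_\nu}$ supported in $[-A,A]^d$ with $1/(2H)\le\sup F\le3H$. For large $H$ it contains the bump $F^*$ from the proof of Lemma 5.3. It is equicontinuous by Lemma 5.1(i). Hence it is totally bounded in the uniform norm, and $\int F^p\ge c_H>0$ on it.

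Take a finite $\zeta$-net $\{F_i\}$ of $\mathscr K_\nu$, and minimize $\|\mu\|^2-2J(\mu)$ over mixtures on this net. The matrix $(K(F_i,F_j))$ has non-negative entries and a positive diagonal, so a minimizer $\mu_\nu$ exists. The first-order conditions are

$$K(\mu_\nu,F_i)\ge\int F_i^p\quad\text{for all }i,\qquad\|\mu_\nu\|^2=J(\mu_\nu).$$

By the definition of $\kappa$, they imply $\|\mu_\nu\|\le1/\kappa(y_\nu)$. They also bound the total weight of $\mu_\nu$ by $c_H^{-1}\kappa(y_\nu)^{-2}$, independently of $\zeta$.

The kernel $K$ is Lipschitz for the uniform norm on functions supported in $[-A,A]^d$ with values in $[0,4H]$. So we can fix $\zeta<1/H$ small enough that

$$K(\mu_\nu,(F-\zeta)_+)\ge(1-\varepsilon)\int F^p\qquad\text{for all }F\in\mathscr K_\nu .$$

The design $\omega(y)\sum_\nu e_\nu(y)\mu_\nu$ has norm at most $(1+\varepsilon)\omega(y)/\kappa(y)$ at $y$. Approximate it by $\boldsymbol\mu\in\mathscr M$ so closely that $\sigma(\boldsymbol\mu)\le(1+2\varepsilon)\sigma$ and

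$$K(\mu_y,(F-\zeta)_+)\ge(1-2\varepsilon)\omega(y)\int F^p\qquad\text{for all }y\in D,\ F\in\bigcap_{\nu:e_\nu(y)>0}\mathscr K_\nu. \tag{5.9}$$

Taking $F=F^*$, and using monotonicity and the Cauchy–Schwarz inequality, gives $\sigma(\boldsymbol\mu)\ge c$.

*Step 2: cutting the alternative.* Cover $D_R$ by *blocks* $B=t_B+[-A,A]^d$, with $t_B\in t_0+2A\mathbb Z^d$. Put $\chi_B=\chi_A(\cdot-t_B)$ and

$$\mathcal I_B=\int_{B\cap D_R}\omega(t/R)|\chi_Bf|^p\,dt,\qquad s_B=\|f\|_{B\cap D_R}.$$

Averaging over $t_0\in\{1,\dots,2A\}^d$ shows that $\sum_B\mathcal I_B\ge(1-C\varepsilon)\mathcal I(f)$ for some $t_0$. Fix this $t_0$, and discard the blocks that contain no cell.

Write $\mathsf E_fV=\sum_Q(m_Q'+m_Q'')$, according to the two terms of $\phi_Q$. Both contributions are non-negative, and

$$m_Q'\ge e^{-1}a_Q\int_Qf_+\wedge H^{-1},\qquad m_Q''\ge\tfrac12\exp(s^{1/8})\quad\text{if }f\ge s\ge H\text{ on }Q.$$

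Assign each block to the first of the following cases that applies.

(a) *$s_B>2H$.* Apply Lemma 5.1(ii) to a cube of side $r$ in $D_R$ that contains a point of $B$ where $|f|=s_B$. This gives a cell $Q(B)$ on which $f$ has constant sign and $|f|\ge s_B/2$. Since $A\ge r$, each cell arises from at most $3^d$ blocks. If the sign is positive, then

$$\mathcal I_B\le\|\omega\|_D(2A)^ds_B^p\le3^{-d}m''_{Q(B)}$$

for large $H$, because $A$ grows only polynomially in $H$. The sign is negative for at most $3^d\ell$ blocks, and these contribute at most $C'\ell^{3p+1}$ in total.

(b) *$f<-\zeta$ somewhere on $B\cap D_R$.* Lemma 5.1(i) on a cell gives $\int_{B\cap D_R}f_-\ge c'$. There are at most $C'\ell$ such blocks, and they contribute at most $C'\ell$.

(c) *$B$ is within $2\ell$ of $\partial D_R$, or $|\chi_Bf|\le1/H$ throughout $B$.* In the first situation $a_Q=\ell$ for all cells $Q\subset B$, and $f_+^p\le2^pH^{p+1}(f_+\wedge H^{-1})$ on $B$. In the second, $(\chi_Bf_+)^p\le f_+\wedge H^{-1}$ and $a_Q\ge H^{1/4}\ge e\|\omega\|_D$. In both, for large $n$,

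$$\mathcal I_B\le\sum_{Q\subset B}m_Q'+C\int_{B\cap D_R}f_- .$$

The blocks of cases (a)–(c) thus contribute at most $\mathsf E_fV+C'\ell^{3p+1}$.

(d) *All remaining blocks.* Put $F_B=\vartheta\chi_A\{f(t_B+\cdot)+\zeta\}$. This function is non-negative, and $1/(2H)\le\sup F_B\le3H$. If $e_\nu(t_B/R)>0$, Lemma 5.2(i) gives $[\tau_{y_\nu}-f]_B\le1+2\varepsilon$. By Lemma 5.1(iii), the cut-off adds at most $3C_\chi/H\le\varepsilon$. So $F_B\in\mathscr K_\nu$ by (5.1).

*Step 3: superadditivity.* The functions $(F_B-\zeta)_+(\cdot-t_B)$ have disjoint supports, and their sum is at most $f_+$. We have

$$\mathsf E_fT=\int_{[\ell,R-\ell]^d}\sum_iw_i(t/R)\Big(\exp\Big\{\int F_i(\cdot-t)\wedge f_+\Big\}-1\Big)dt .$$

The function $e^x-1$ is increasing and superadditive on $[0,\infty)$. The blocks in (d) are at distance at least $2\ell$ from $\partial D_R$, and the weights are uniformly continuous. Therefore

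$$\mathsf E_fT\ge\sum_{B\text{ in (d)}}\big\{K(\mu_{t_B/R},(F_B-\zeta)_+)-o(1)\big\},$$

with $o(1)$ uniform in $B$ and $G$. Since $\int F_B^p\ge c_H$, (5.9) gives

$$\mathsf E_fT\ge(1-3\varepsilon)\sum_{B\text{ in (d)}}\omega(t_B/R)\int F_B^p\ge(1-C\varepsilon)\sum_{B\text{ in (d)}}\mathcal I_B-C\ell .$$

Adding the bound for cases (a)–(c) proves the proposition. ∎

Take $H$ with $2H^{-1/4}\le\varepsilon\sigma$, and take the design of Proposition 5.7. Let $\Pi_0$ have law $\mathsf P_0$. Delete its points under the graph of $f_+$ to obtain $\Pi_f$, which has law $\mathsf P_f$. Put

$$\Gamma=(T+V)(\Pi_f)-(T+V)(\Pi_0).$$

This is a sum over cells of non-negative terms, each at most $M^{1/4}$, with a bounded range of dependence. Hence $\operatorname{var}\Gamma\le C'M^{1/4}E\Gamma$.

Suppose that $G$ is regular and $\mathbf d(G,G_0)^p\ge u\psi_n^p$, where $u=u_n$ is bounded away from zero. Then (5.6) and Proposition 5.7 give $E\Gamma\ge(1-C\varepsilon)u\sigma\sqrt M$. So $\Gamma/E\Gamma\to1$ in probability, uniformly in $G$. Together with Lemma 5.4, this shows that the test $\Delta$ in (2.2) satisfies, for any $z=z_n$,

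$$\beta(\Delta,u^{1/p}\psi_n)\le\mathsf P_0\{U\le z-(1-C\varepsilon)u\}+o(1). \tag{5.10}$$

Lemma 5.4 also gives $\alpha(\Delta)\le\mathsf P_0\{U>z\}+o(1)$.

Since $\sigma(\boldsymbol\mu)\ge c$, Lemma 5.5(ii) shows that, for $H$ large enough,

$$\limsup_n\ \sup_x|\mathsf P_0\{U\le x\}-\Phi(x)|\le\varepsilon .$$

Put $u=b^p$. For (3.3) take $z=u/2$. For (3.4) take $z=\Phi^{-1}(1-\alpha_0+2\varepsilon)$, which gives $\alpha(\Delta)\le\alpha_0$ for large $n$. Letting $\varepsilon\to0$ proves both upper bounds. ∎

### 5.4. Proof of Theorem 3.3

#### 5.4.1. Proof of (3.5)

As in Spokoiny (1996), we average priors that live on well-separated scales. Suppose that (A) holds and (3.5) fails for all $\gamma$ in a set $\mathcal E$ of positive outer measure.

Fix $\gamma\in\mathcal E$ and a value $b<1$ at which (3.5) fails. Choose a rational $\eta>0$ and an $\varepsilon>0$ so small that the upper limit in (3.5) is below $1-\eta$ and $(1-C\varepsilon)\sqrt{1-2\eta}>b^p$. Let $\pi_\gamma$, $Z_\gamma$ and $M_\gamma$ be the objects of Section 5.3.1, with $R=\lceil R_n\rceil$ and $u^2=2(1-2\eta)\log\ell$. For large $n$ they have three properties.

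First, by (5.7),

$$\alpha(\Delta_n)+\int P_G\{\Delta_n=0\}\,d\pi_\gamma\le1-\eta. \tag{5.11}$$

Second,

$$\mathsf E_0\big[Z_\gamma I\{Z_\gamma>\ell^{1-\eta}\}\big]\le\eta^2/8. \tag{5.12}$$

To see this, note that by (5.8) the tiles remain independent under $Z_\gamma\,d\mathsf P_0$. Under this law $\log Z_\gamma$ has variance $O(u^2)$ and mean

$$\sum_B\mathsf E_0[(1+\theta T_B)\log(1+\theta T_B)]=(\tfrac12+o(1))u^2 .$$

Chebyshev's inequality gives (5.12).

Third, write $|O|=\lambda\operatorname{leb}(O)$ in the original coordinates. Under $\pi_\gamma$, the missing set $O_\gamma=G_0\setminus G$ is a disjoint union of independent pieces, one for each tile and possibly empty. Each piece has $|\cdot|\le C'$ and depth at most $C'M_\gamma/\lambda$ below $g_0$. Moreover

$$\sup_x\pi_\gamma\{x\in O_\gamma\}\le C'\sqrt{\frac{\log\ell}{M_\gamma}},\qquad E|O_\gamma|\le C'\sqrt{M_\gamma\log\ell}. \tag{5.13}$$

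By countable subadditivity, we may shrink $\mathcal E$, keeping its outer measure positive, so that it lies in a compact subset of $(0,\infty)$ and all three properties hold with the same $\eta$ and $C'$ for all $n\ge n_0$.

A maximal $(\log\ell)^2/\ell$-separated subset $\gamma_1<\dots<\gamma_m$ of $\mathcal E$ has $m\ge c'\ell/(\log\ell)^2$ elements. Index the corresponding objects by $i$. Uniformly on $\mathcal E$,

$$\log M_\gamma=\frac d{\gamma+d}\log(L\lambda)+o(1).$$

Hence $M_i/M_j\ge\ell$ for $i<j$ and large $n$.

All the sets $O_i$ lie in the strip below $g_0$ that corresponds to $W$ at the resolution of $\gamma_1$. By (5.13) and Markov's inequality, $|O_i|\le5\ell^3\sqrt{M_1}$ with probability $1-o(1)$, uniformly in $i$. Sufficiency and Lemma 5.4(ii) therefore transfer all $m$ problems to one Poisson model on this strip, with error $o(1)$.

Let $i<j$, and take $O_i$ and $O_j$ independent. We use (5.13), the independence of the pieces, and the inequality $e^x\le1+C'x$ on bounded subsets of $[0,\infty)$. Applying these first to $O_i$ and then to $O_j$ gives

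$$\mathsf E_0Z_iZ_j=Ee^{|O_i\cap O_j|}\le E\exp\Big\{C'\sqrt{\frac{\log\ell}{M_i}}\,|O_j|\Big\}\le\exp\Big\{C'\log\ell\,\sqrt{\frac{M_j}{M_i}}\Big\}=1+o(1).$$

Put $\bar Z=m^{-1}\sum_iZ_iI\{Z_i\le\ell^{1-\eta}\}$. By (5.12) and the last display,

$$\mathsf E_0\bar Z\ge1-\eta^2/8,\qquad\mathsf E_0\bar Z^2\le\ell^{1-\eta}/m+1+o(1)=1+o(1).$$

Thus $\mathsf E_0|\bar Z-1|\le\eta/2+o(1)$. The average over $i$ of the left side of (5.11) is then at least

$$\mathsf E_0(1\wedge\bar Z)-o(1)\ge1-\eta/2-o(1).$$

This contradicts (5.11). ∎

#### 5.4.2. Proof of (3.6)

Lemma 5.6 controls the error of the first kind. For the second, choose $\varepsilon$ with $(1-C\varepsilon)b^p>1$, and choose a pair $(\boldsymbol\mu,H)$ for which (5.10) holds. This pair occurs in the list of Section 2.3 at some index $m$ with $1+1/m<(1-C\varepsilon)b^p$. For large $n$ we have $m\le m_n$.

Apply (5.10) with $R\in\mathscr R_n$, $R\sim R_n$, and

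$$u=b^p\sqrt{2\log\ell},\qquad z=(1+1/m)\sqrt{2\log\ell}.$$

Then $z-(1-C\varepsilon)u\to-\infty$, while $U$ is tight under $\mathsf P_0$ by Lemma 5.5(ii). Hence $\beta(\Delta_n^*,b\psi_n^{\rm ad})\to0$. ∎

## References

Barbour, A.D. and Hall, P. (1984) On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, **95**, 473–480.

Dümbgen, L. and Spokoiny, V.G. (2001) Multiscale testing of qualitative hypotheses. *Ann. Statist.*, **29**, 124–152.

Gayraud, G. (2001) Minimax hypothesis testing about the density support. *Bernoulli*, **7**, 507–525.

Ingster, Yu.I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, **2**, 85–114, 171–189, 249–268.

Ingster, Yu.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Lecture Notes in Statist. 169. New York: Springer-Verlag.

Janson, S. (1987) Maximal spacings in several dimensions. *Ann. Probab.*, **15**, 274–280.

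Kipnis, A. (2023) The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.

Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995) Efficient estimation of monotone boundaries. *Ann. Statist.*, **23**, 476–489.

Lepski, O.V. and Tsybakov, A.B. (2000) Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields*, **117**, 17–48.

Reiß, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, **23**, 1022–1055.

Reiß, M. and Wahl, M. (2019) Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli*, **25**, 2597–2619. Formula numbers refer to arXiv:1708.02854.

Spokoiny, V.G. (1996) Adaptive hypothesis testing using wavelets. *Ann. Statist.*, **24**, 2477–2498.
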